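# A fully distributed source detector outperforms the GLR tests it approximates: weak signals and proportionally many sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fully distributed source detector of Maya and Rey Vega is obtained from the generalized likelihood ratio (GLR) test through two shortcuts. Each sensor estimates its own gain, and $L$ network-wide sums, one per time slot, are replaced by a single sum. We ask how much detection power is recovered by undoing these shortcuts. We work in their Gaussian model, with weak signals, exact sums, a fixed false alarm probability, and a number of sensors $N$ that grows proportionally to $L$. In this regime, undoing the shortcuts loses power. First, we compute the limiting power when a fraction of the $L$ sums is restored, and show that it strictly decreases with this fraction. Secondly, we prove a central limit theorem for the centralized GLR statistic, which is the value of a nonconcave maximization problem, and obtain its exact limiting power. Its efficiency relative to the fully distributed detector is below one for every positive limit of $N/L$, and tends to zero as this limit grows. The results hold both for nonnegative gain estimates and for signed estimates bounded below by $-1/4$.

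## I. Introduction

Detectors for wireless sensor networks (WSNs) are often designed by starting from a centralized test and removing the operations that the network cannot afford. The test that a fusion center (FC) would run then serves as the benchmark.

Maya and Rey Vega [1] follow this route to detect a radio source from spatially correlated energy measurements. They first replace the global maximum likelihood estimate (MLE) of the sensor gains by local estimates. The resulting statistic still needs one run of a consensus algorithm for each of the $L$ time slots. They then move a time average inside a square, so that one run replaces these $L$. For a fixed number $N$ of sensors, they show that the first step has no asymptotic cost. They support the second step by simulation.

Later work has replaced the joint density by the product of its marginals, again with $N$ fixed. The resulting test is asymptotically equivalent to the GLR test under positivity constraints [3]. It can outperform the GLR test when the latter fits additional parameters that no sensor observes locally [2, Cor. 2]. The model of [1] has no such parameters, so these results give no reason to prefer one of its three detectors on grounds of power.

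When the dimension is proportional to the sample size, the power of likelihood ratio tests is known for covariance problems in which the statistic has a closed form [4], [5]. The global GLR statistic of [1] resembles instead the ground state energy of a bipartite spin glass or, with nonnegative estimates, the value of nonnegative principal component analysis. The first-order limit of the latter was found in [6], but the power of a test depends on the fluctuations.

In this work we ask what the omitted consensus runs and the FC are worth when $N$ is proportional to $L$.

### A. Main contributions

All results concern the Gaussian model of [1], under the growth and weak signal assumptions A1 and A2 of Section II.

First, we interpolate between the fully distributed statistic and the local GLR statistic by keeping $J$ of the $L$ sums. We obtain the limiting power in closed form. It strictly decreases with $\lim J/L$ (Theorem 1).

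Secondly, we obtain the limiting distribution and power of the global GLR test (Theorem 2). It is less powerful than the fully distributed detector. With signed estimates it is also less powerful than the local GLR test, so each of the two shortcuts improves the detector.

Thirdly, we show that the loss can be almost total (Corollary 1). The limiting efficiency of the global test decays as the power $-1/8$ of $N/L$. For a large time-bandwidth product $M$, it collapses at $N=LM^2$ with signed estimates and at $N=2LM^2$ with nonnegative ones.

The proofs use several ideas from elsewhere. We derive a central limit theorem from the overlap of two correlated maximizers, as Chen and Sen [7] did for spherical spin glasses using Chatterjee's form of Stein's method [8]. To locate the maximizers we combine Bolthausen's conditioning [9] with Celentano's idea of applying a Gaussian comparison after the iterations [10], and we generate the matrix along the iterations as in [11]. The second moment argument of Lemma 1 follows the approach of [12]; see [13] for general comparisons between permutation mixtures and product measures.

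### B. Organization

Section II gives the model and the detectors. Sections III and IV treat local and global estimation, respectively. Section V evaluates the formulas and Section VI concludes. The proofs are in the appendices.

### C. Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $X_k$ for the $k$-th row of $X$, and $x_+=\max(x,0)$. Scalar functions act entrywise on vectors, and a dot denotes a derivative. $P_A$ is the orthogonal projection on a subspace $A$. The variables $G,G'$ are standard normal with distribution function $\Phi$, and $\mathbb E_{[w]}$ denotes expectation when they are jointly normal with correlation $w$. $W_2$ is the quadratic Wasserstein distance.

## II. Model

Fix $M\ge1$ and put $\kappa=M+2$. As in [1], the normalized energy vectors $z_1,\dots,z_L\in\mathbb R^N$ are i.i.d., with

$$
\mathcal H_0:\ z_l\sim\mathcal N(0,I_N),\qquad
\mathcal H_1:\ z_l\sim\mathcal N\big(\sqrt M c,\ cc^T+2\,\mathrm{diag}(c)+I_N\big). \tag{1}
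$$

The gains $c_k\ge0$ are unknown. Let $Z=[z_1,\dots,z_L]$, $X=Z/\sqrt L$ and $e=\mathbf 1_L/\sqrt L$. Sensor $k$ can compute

$$
m_k=X_ke,\qquad \beta_k=\|X_k\|^2-1,\qquad g_k=\sqrt{L/\kappa}\,(\beta_k+\sqrt M m_k). \tag{2}
$$

The range of the estimates must be specified. The chi-square limits of [1] need zero to be an interior point, while [3] imposes the physical sign constraint. We treat both cases with the following conventions.

| Estimates | Range $\mathcal I$ | $\Pi(x)$ | $p$ | $\nu$ |
|---|---|---|---|---|
| signed | $[-1/4,\infty)$ | $x$ | $1$ | $1$ |
| nonnegative | $[0,\infty)$ | $x_+$ | $1/2$ | $4/5$ |

In both cases $\mathbb E\,\Pi(G)^2=p$ and $\mathrm{Var}\,\Pi(G)^2=2p/\nu$.

We describe a candidate gain vector by $v_k=c_k/(1+2c_k)$, which ranges over $[-\frac12,\frac12)$ or $[0,\frac12)$. Define

$$
\psi(v)=-\sum_k\Big[v_k+\tfrac12\log(1-2v_k)\Big],\qquad \omega(v)=\sum_k\frac{v_k^2}{1-2v_k}. \tag{3}
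$$

Every summand in (3) is at least $v_k^2/2$, and equals $v_k^2+O(|v_k|^3)$ near zero.

Fix an orthonormal basis $e_1=e,e_2,\dots,e_L$ of $\mathbb R^L$. For $1\le J\le L$ let

$$
\frac{\ell_J(v)}L=v^T(\beta+\sqrt Mm)-\psi-\frac M2\omega-\frac12\log(1+\omega)+\frac{\sum_{j\le J}\big[e_j^T(X^Tv-\sqrt M\omega e)\big]^2}{2(1+\omega)}. \tag{4}
$$

By the Woodbury formula and the determinant lemma, $\ell_L$ is the log-likelihood ratio of (1); see [1, Sec. IV]. Each bracket in (4) is a sum over the sensors and costs one consensus run. We assume that these sums are computed exactly.

The marginal log-likelihood at sensor $k$ is strictly concave in $1/(1+c_k)$. Hence, by [1, App. A], the local MLE $\hat c_k$ is the projection on $\mathcal I$ of the larger root of
$$x^2+(\kappa+\sqrt Mm_k)x=\beta_k+\sqrt Mm_k.$$
With $\hat v_k=\hat c_k/(1+2\hat c_k)$, the statistics under study are

$$
T^{(J)}=\ell_J(\hat v),\qquad T_G=\max_v\ell_L(v). \tag{5}
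$$

Thus $T^{(1)}$ is the fully distributed statistic $T_{L-FD}$ of [1]. The statistics $T^{(L)}$ and $T_G$ are the logarithms of its local and global GLR statistics.

Put $\theta=\sqrt{L\kappa}\,c$. We let $N,L\to\infty$ under two assumptions.

- **A1.** $pN/L\to\gamma\in(0,\infty)$.
- **A2.** The signal is weak: $\max_k\theta_k\le C_0$ and $\sum_k\theta_k\le C_0\sqrt N$ for a constant $C_0$.

Assumption A2 includes the condition $\|c\|=O(L^{-1/2})$ of [1]. It also includes a localized source heard by order $\sqrt N$ sensors, each with a gain of order $L^{-1/2}$.

All tests reject for large values. We say that a statistic has *deflection* $d_N$ if, whenever its thresholds give $P_{\rm fa}\to\alpha\in(0,1)$, its detection probability is
$$P_{\rm d}=\Phi\big(\Phi^{-1}(\alpha)+d_N\big)+o(1).$$
The deflections will be expressed through

$$
D(\theta)=\sqrt{\frac{\nu}{2pN}}\ \sum_k\big[\mathbb E\,\Pi(G+\theta_k)^2-p\big], \tag{6}
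$$

which is bounded under A2. For signed estimates $D(\theta)=\lambda/\sqrt{2N}$, where $\lambda=L\kappa\|c\|^2$ is the non-centrality parameter of [1]. Strict comparisons of power refer to signals with $\liminf D(\theta)>0$, such as the localized source above.

## III. GLR with local estimation

### A. Reduction to the null hypothesis

The statistics (5) are unchanged by relabeling the sensors. Their power is therefore governed by $\bar\Lambda$, the average of the likelihood ratio over all permutations of $c$. With $\vartheta_j=\theta_j/(1+2c_j)$, define

$$
\eta_N(x)=\frac1N\sum_j\Big(\frac{\exp(\vartheta_jx)}{\mathbb E_0\exp(\vartheta_jg_1)}-1\Big),\qquad S=\sum_k\eta_N(g_k). \tag{7}
$$

The following lemma is proved in Appendix A.

**Lemma 1.** Assume A1 and A2. Under $\mathcal H_0$,
$$\log\bar\Lambda=S-\tfrac12\mathrm{Var}\,S+o_P(1).$$
Consequently, let $T$ be unchanged by relabeling. Suppose that, along a subsequence, $(T,S)$ converges under $\mathcal H_0$ to a centered Gaussian pair with first variance $1$ and covariance $d$. Then, along this subsequence, $T$ converges under $\mathcal H_1$ to $\mathcal N(d,1)$.

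### B. Asymptotic performance

**Theorem 1.** Assume A1 and A2, and let $J/L\to\delta\in[0,1]$. Then $T^{(J)}$, centered and scaled, is asymptotically normal. Its deflection is $\mathcal E_L(\delta)D(\theta)$, where

$$
\mathcal E_L(\delta)=\left[1+\frac{\nu\gamma\delta}{\big(\kappa+\gamma-1+\delta\kappa/(\kappa+\gamma)\big)^2}\right]^{-1/2}. \tag{8}
$$

The function $\mathcal E_L$ is strictly decreasing on $[0,1]$, and $\mathcal E_L(0)=1$.

The proof is in Appendix B. In particular, the fully distributed detector has deflection $D(\theta)$. The $J-1$ extra runs add a chi-square fluctuation that is independent of $S$. By Lemma 1, this fluctuation carries no information about the source.

## IV. GLR with global estimation

### A. Global estimate

Completing the square in (4) gives $\ell_L(v)/L=\max_{y\in\mathbb R^L}H(v,y)$, where

$$
\begin{aligned}
H(v,y)&=v^T(\beta+Xy)+\sqrt M\,e^Ty-R(v,y),\\
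R(v,y)&=\psi+\tfrac12\big[(1+\omega)\|y\|^2+\log(1+\omega)+M\big].
\end{aligned} \tag{9}
$$

The maximum is attained at $y=(X^Tv+\sqrt Me)/(1+\omega)$. The squared norms of the joint maximizer $(v,y)$ will be determined by the function

$$
F(q,\rho)=\sqrt{\gamma q(\rho+2)}+\sqrt{\rho(q+M)}-\tfrac12\big[q(\rho+2)+\rho+\log(1+q)+M\big]. \tag{10}
$$

**Lemma 2.** For each $s\in(0,1)$ there is a unique $q>0$ such that

$$
s^2q-\frac q{1+q}=(2+Ms^2)\frac{1-s}s. \tag{11}
$$

Put

$$
\rho=s^2(q+M),\qquad \xi=\frac{s^2q}{\rho+2},\qquad r=\frac{2+Ms}{\sqrt{\kappa(\rho+2)}}. \tag{12}
$$

For each $\gamma>0$, exactly one $s\in(0,1)$ satisfies

$$
\gamma=\xi\,\big(M-1+s^{-1}+2s^{-2}\big)^2. \tag{13}
$$

The corresponding $(q,\rho)$ is the unique maximizer of $F$ on $[0,\infty)^2$.

The proof is in Appendix C. From now on $s,q,\rho,\xi,r$ denote these values.

To obtain the fluctuations of $T_G$, we compare the maximizers for two correlated data sets. Let $K(w)=\mathbb E_{[w]}[\Pi(G)\Pi(G')]$. On $[0,1]$ we have $K\ge0$, $0\le\dot K\le p$ and $K(1)=p$. For $u\in[0,1]$ consider

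$$
w_u=\frac{u\rho_u+2u^2}{\rho+2},\qquad q_u=\frac qpK(w_u),\qquad \rho_u=s^2(uq_u+M). \tag{14}
$$

These equations make $\rho_u$ a fixed point of a map of $[0,\rho]$ into itself, with Lipschitz constant at most $\xi<1$. The solution is therefore unique and Lipschitz in $u$. It satisfies $w_0=0$, $w_1=1$ and $q_1=q$.

**Lemma 3.** Assume A1 and $\mathcal H_0$. Fix $u\in[0,1)$ and let $X'=uX+\sqrt{1-u^2}\tilde X$, where $\tilde X$ is an independent copy of $X$. Use primes for quantities computed from $X'$. Any maximizers $(v,y)$ of $H$ and $(v',y')$ of $H'$ satisfy, in probability,
$$
\|y\|^2\to\rho,\qquad e^Ty\to s\sqrt M,\qquad v^Tv'\to q_u,\qquad y^Ty'\to\rho_u .
$$
Moreover, the empirical law of $(\sqrt Nv_k,g'_k)_{k\le N}$ converges in $W_2$, in probability, to the law of $(\sqrt{q/p}\,\Pi(G),G')$. Here $G$ and $G'$ have correlation
$$r_u=\frac{Msu+2u^2}{\sqrt{\kappa(\rho+2)}}.$$

The proof is in Appendix D.

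### B. Asymptotic performance

**Theorem 2.** Assume A1 and A2. Under $\mathcal H_0$,
$$
\frac{T_G-\mathbb E_0T_G}{\sqrt L}\ \Rightarrow\ \mathcal N(0,\sigma^2),\qquad \sigma^2=\frac{q(\rho+2)(1-\nu\xi)}{2\nu}.
$$
The deflection of $T_G$ is

$$
d_G=\frac{D(r\theta)}{\sqrt{1-\nu\xi}}. \tag{15}
$$

**Corollary 1.** Under the same assumptions, let $\mathcal E_G=r^{2p}/\sqrt{1-\nu\xi}$. Then $d_G\le\mathcal E_GD(\theta)$, with equality for signed estimates. Furthermore:

1. $\mathcal E_G<1$ for every $\gamma>0$. For signed estimates, $\mathcal E_G<\mathcal E_L(1)<1$.
2. As $\gamma\to\infty$ with $M$ fixed, $\gamma^{1/8}\mathcal E_G$ tends to $2^{5/4}/\kappa$ for signed estimates and to $2^{1/4}\sqrt{10/\kappa}$ for nonnegative ones.
3. Let $M\to\infty$ with $\gamma/M^2\to\Gamma$. If $\Gamma\ge1$, then $\mathcal E_G\to0$. If $\Gamma<1$, then $\mathcal E_G^2$ tends to $1-\Gamma$ for signed estimates and to $(1-\Gamma)/(1-4\Gamma/5)$ for nonnegative ones.

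Both results are proved in Appendix E. The limits in items 2 and 3 are taken after $N,L\to\infty$.

Item 2 has the following consequence. For every $\varepsilon>0$ there are a value of $\gamma$ and signals satisfying A2 for which, in the limit, the fully distributed detector has $P_{\rm d}>1-\varepsilon$ while the global GLR test has $P_{\rm d}<\alpha+\varepsilon$. To see this, first choose the signal so that $D(\theta)$ is large, and then choose $\gamma$.

*Remark 1.* Under $\mathcal H_1$ we can write $z_k(l)=c_kY_l+\sqrt{1+2c_k}\,n_{kl}$, with independent $Y_l\sim\mathcal N(\sqrt M,1)$ and standard normal $n_{kl}$. The vector $\sqrt Ly$ is the FC's estimate of the source energies $Y_l$, and (9) uses it as a temporal filter. By Lemma 1, the useful filter is $\sqrt Me$. By Lemma 3, the fitted filter has a fraction $q/(q+M)$ of its energy orthogonal to $e$, even when there is no source.

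*Remark 2.* We do not claim that $T^{(1)}$ is optimal. By Lemma 1 and the Neyman–Pearson lemma, the asymptotically best test that is unchanged by relabeling is based on $S$. It needs only one spatial sum, but it requires the empirical distribution of the gains.

## V. Numerical results

The table evaluates (8) and (11)–(13) for $M=10$, the value used in [1]. The entries are rounded values of the limiting formulas, not simulations. The fully distributed detector has efficiency $1$. Recall that $N/L\to\gamma$ for signed estimates and $N/L\to2\gamma$ for nonnegative ones.

| $s$ | $\gamma$ | $\mathcal E_L(1)$, signed | $\mathcal E_G$, signed | $\mathcal E_L(1)$, nonneg. | $\mathcal E_G$, nonneg. |
|---|---|---|---|---|---|
| 0.99 | 4.97 | 0.991 | 0.983 | 0.993 | 0.996 |
| 0.9 | 24.1 | 0.991 | 0.919 | 0.992 | 0.982 |
| 0.5 | 198 | 0.998 | 0.610 | 0.998 | 0.855 |
| 0.2 | 3340 | 0.9999 | 0.239 | 0.9999 | 0.543 |

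The loss from the extra consensus runs is small. The loss from global estimation becomes substantial when $\gamma$ is comparable to $M^2$. The first row shows that the inequality $\mathcal E_G<\mathcal E_L(1)$ does not extend to nonnegative estimates.

At the ratio $N/L=0.2$ simulated in [1], both signed efficiencies exceed $0.999$. This is consistent with the nearly identical curves reported there.

## VI. Conclusions

We computed the limiting power of the three detectors of [1] for weak signals, when the number of sensors is proportional to the number of time slots. The cheapest detector is the most powerful. Restoring a positive fraction of the omitted consensus runs lowers the power, and maximizing the full likelihood can remove almost all of it. The analysis takes the Gaussian model (1) as exact. It does not cover the underlying non-Gaussian energies, consensus errors, or sequences with $N/L\to\infty$.

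## Appendix A. Proof of Lemma 1

It suffices to argue along subsequences. By A2, we may assume that the measures $N^{-1/2}\sum_j\theta_j\delta_{\theta_j}$ converge weakly to a finite measure $\mu$ on $[0,C_0]$. We keep this convention in Appendices B and E.

The variable $g_1$ is a standardized sum of $L$ i.i.d. sub-exponential variables. Hence $\log\mathbb E_0\exp(\vartheta g_1)=(1+o(1))\vartheta^2/2$, uniformly for bounded $\vartheta$. It follows that
$$\sqrt N\big(|\eta_N(x)|+|\dot\eta_N(x)|\big)\le C\exp(C|x|).$$
It also follows that $\sqrt N\eta_N$ converges locally uniformly, together with its derivative, to
$$\eta(x)=\int\frac{\exp(ax-a^2/2)-1}{a}\,d\mu(a),$$
where the integrand is extended continuously to $a=0$.

By Lyapunov's theorem, $S\Rightarrow\mathcal N(0,\tau^2)$, where
$$\tau^2=\lim\mathrm{Var}\,S=\mathbb E\,\eta(G)^2=\lim\frac1N\sum_{j,k}\big(\exp(\theta_j\theta_k)-1\big).$$
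A Gaussian change of measure gives, for $w\in[0,1]$,

$$
\mathrm{Cov}_{[w]}\big(\Pi(G)^2,\eta(G')\big)=\sqrt{2p/\nu}\ \lim D(w\theta). \tag{16}
$$

Let $\Lambda_a$ be the likelihood ratio for gains $a$. Let $\Lambda_a^\circ$ be the likelihood ratio when every $Y_l$ in Remark 1 is replaced by $\sqrt M$. The logarithm of $\Lambda^\circ_a$ is $L$ times the first three terms of (4). Therefore
$$\Lambda^\circ:=\prod_k\big(1+\eta_N(g_k)\big)$$
is the average of $\Lambda_b^\circ$ when the $b_k$ are drawn independently from the entries of $c$. Taylor's formula gives $\log\Lambda^\circ=S-\tau^2/2+o_P(1)$. We now show that $\mathbb E_0(\bar\Lambda-\Lambda^\circ)^2\to0$.

Let $a$ be a permutation of $c$, and let $b$ have its entries among those of $c$. Gaussian integration shows that $\mathbb E_0\Lambda_a\Lambda_b$ is the $L$-th power of
$$
\prod_k(1-4a_kb_k)^{-1/2}\ \mathbb E\exp\sum_k\frac{a_kb_k\,(YY'+a_kY^2+b_kY'^2)}{1-4a_kb_k},
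$$
where $Y,Y'$ are independent $\mathcal N(\sqrt M,1)$. The same formula with $Y'=\sqrt M$ gives $\mathbb E_0\Lambda_a\Lambda^\circ_b$.

The entries of $a$ and $b$ are nonnegative, and $\|a\|_\infty$, $\|b\|_\infty$ and $a^Tb$ are $O(L^{-1/2})$. Expanding the cumulant generating function of $(YY',Y^2,Y'^2)$ at zero, we find that both expectations have the form

$$
\exp\big((1+o(1))\,L\kappa\,a^Tb\big), \tag{17}
$$

where $|o(1)|\le\varepsilon_N\to0$ uniformly in $a$ and $b$.

Put $h_{jk}^\pm=\exp((1\pm\varepsilon_N)\theta_j\theta_k)-1$. By (17), $\mathbb E_0\bar\Lambda\Lambda^\circ$ lies between the two products $\prod_k(1+N^{-1}\sum_jh^\pm_{jk})$. Their factors are $1+O(N^{-1/2})$, so both tend to $\exp(\tau^2)$. Also, $\mathbb E_0(\Lambda^\circ)^2=(1+N^{-1}\mathrm{Var}\,S)^N\to\exp(\tau^2)$. Finally, for a uniform permutation $\pi$,
$$
\mathbb E_0\bar\Lambda^2\le\mathbb E\prod_k\big(1+h^+_{k\pi(k)}\big)\le\sum_{n=0}^N\frac{N^n(N-n)!}{N!}\,\frac{\big(N^{-1}\sum_{j,k}h^+_{jk}\big)^n}{n!}.
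$$
The first fraction is at most $\exp(n)$ and tends to one for fixed $n$. By dominated convergence, the sum tends to $\exp(\tau^2)$.

These three estimates give $\mathbb E_0(\bar\Lambda-\Lambda^\circ)^2\to0$, which proves the expansion. The law of $T$ under $\mathcal H_1$ equals its law under the permutation mixture, so the last assertion follows from Le Cam's third lemma [14, Ex. 6.7]. ∎

## Appendix B. Proof of Theorem 1

We work under $\mathcal H_0$. Let $P$ be the projection on the span of $e_2,\dots,e_J$. Put $\hat\omega=\omega(\hat v)=\sum_k\hat v_k\hat c_k$ and $\bar w=\sum_k\hat v_k(m_k-\sqrt M\hat c_k)$. Then

$$
2T^{(J)}=\sum_k\lambda_k-L\log(1+\hat\omega)+\frac{L\bar w^2+L\|PX^T\hat v\|^2}{1+\hat\omega}, \tag{18}
$$

where $\lambda_k$ is $2L$ times the contribution of sensor $k$ to the first three terms of (4). Also put $x_k=\hat v_k(1+\beta_k-m_k^2)^{1/2}$.

### A. Sums of local terms

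With probability tending to one, the events $\{|m_k|+|\beta_k|\le L^{-1/2}\log L\}$ hold for all $k$. On the $k$-th event, both $\hat c_k$ and $\hat v_k$ equal $\Pi(g_k)/\sqrt{L\kappa}+O(L^{-1}\log^2L)$. Up to remainders $O(L^{-1/2}\log^3L)$, it follows that:

- each of $\lambda_k$, $L\kappa\hat v_k\hat c_k$ and $L\kappa x_k^2$ equals $\Pi(g_k)^2$;
- $L\hat v_k(m_k-\sqrt M\hat c_k)$ equals $\kappa^{-1/2}\Pi(g_k)\big(\sqrt Lm_k-\sqrt{M/\kappa}\,g_k\big)$.

Set each remainder to zero outside its event. The remainders are then i.i.d. in $k$ and uniformly $o(1)$. Their sum is therefore a deterministic $o(N)$ term plus $o_P(\sqrt N)$.

Let $V=\sum_k[\Pi(g_k)^2-\mathbb E\,\Pi(g_k)^2]$. We conclude that each of $\sum_k\lambda_k$, $L\kappa\hat\omega$ and $L\kappa\|x\|^2$ equals a deterministic term $pN+o(N)$, plus $V+o_P(\sqrt N)$.

The variables $g_k$ and $\sqrt Lm_k-\sqrt{M/\kappa}\,g_k$ converge, with all moments, to independent centered normals. Hence $\bar w=b_N+O_P(N^{-1/2})$ with deterministic $b_N\to0$. This gives $L\bar w^2=Lb_N^2+o_P(\sqrt N)$.

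### B. The extra sums

By rotational invariance, $PX^T\hat v=\sum_kx_kPU_k$, where the $U_k$ are i.i.d. uniform unit vectors in $e^\perp$, independent of $(m,\beta)$. Introduce independent $R_k\ge0$ with $(L-1)R_k^2\sim\chi^2_{L-1}$. The vectors $R_kU_k$ are Gaussian, so
$$\Big\|\sum_kx_kR_kPU_k\Big\|^2=\frac{\|x\|^2\,\mathcal X}{L-1},$$
where $\mathcal X\sim\chi^2_{J-1}$ is independent of $(m,\beta)$.

This differs from $\|PX^T\hat v\|^2$ by $\sum_{j,k}x_jx_k(R_jR_k-1)U_j^TPU_k$. Given $x$, the terms for distinct unordered pairs are centered and uncorrelated. The conditional second moment of the difference is thus
$$O\Big(L^{-1}\sum_kx_k^4+L^{-2}\|x\|^4\Big)=o_P(1/L).$$
Hence $L\|PX^T\hat v\|^2=\|x\|^2\mathcal X+o_P(\sqrt N)$.

Both $\hat\omega$ and $\|x\|^2$ tend to $\gamma/\kappa$. The delta method in (18) gives, for deterministic $a_N$,
$$
2T^{(J)}=a_N+\Big[1-\frac1{\kappa+\gamma}+\frac{\delta\kappa}{(\kappa+\gamma)^2}\Big]V+\frac\gamma{\kappa+\gamma}(\mathcal X-J+1)+o_P(\sqrt N).
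$$

The pair $(V/\sqrt L,S)$ is asymptotically Gaussian. Its first variance tends to $2\gamma/\nu$, and by (16) its covariance tends to $\sqrt{2\gamma/\nu}\,\lim D(\theta)$. The variable $(\mathcal X-J+1)/\sqrt L$ is independent of this pair and converges to $\mathcal N(0,2\delta)$. Lemma 1 now gives (8).

Finally, $\delta/(a+b\delta)^2$ is strictly increasing on $[0,1]$ when $a>b>0$. Here $a=\kappa+\gamma-1>1$ and $b=\kappa/(\kappa+\gamma)<1$. ∎

## Appendix C. Proof of Lemma 2

With $x=q(\rho+2)$ we have
$$F\le(\sqrt\gamma+1)\sqrt x-x/2+\sqrt{M\rho}-\rho/2,$$
so $F$ attains its maximum. Its inward partial derivatives are infinite on the axes, so every maximizer is an interior stationary point.

At such a point put $s=\sqrt{\rho/(q+M)}$ and $t=\sqrt{q/(\gamma(\rho+2))}$. Stationarity reads
$$
\frac1t+s=\rho+2+\frac1{1+q},\qquad \gamma t+\frac1s=1+q .
$$
Multiply the first equation by $q$ and the second by $\rho+2$, and subtract. Since $q/t=\gamma t(\rho+2)$, this gives (11). Equation (11) forces $s<1$, because otherwise its left side is positive and its right side is not.

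By (11), $\rho+2=(2+Ms^2)/s+q/(1+q)$. The first stationarity equation then gives $1/(st)=M-1+s^{-1}+2s^{-2}$. Since $\xi=\gamma s^2t^2$, we obtain (13).

It remains to prove uniqueness. Write (11) as
$$1=\frac{(M/s+2/s^3)(1-s)}q+\frac1{s^2(1+q)}.$$
The right side strictly decreases in $q$, from $\infty$ to $0$, and strictly decreases in $s\in(0,1)$. Hence $q$ is a strictly decreasing function of $s$. Dividing (11) by $2+Ms^2$ gives

$$
\frac\xi{1-\xi}=\frac{1-s}s+\frac q{(1+q)(2+Ms^2)}. \tag{19}
$$

So $\xi$ is strictly decreasing in $s$, and the same holds for the right side of (13). ∎

## Appendix D. Proof of Lemma 3

We keep $t$ from Appendix C and write $F^*=F(q,\rho)$.

We use the following standard consequence of Slepian's inequality; see [15]. Let the matrix $\mathsf W$ and the vectors $\mathsf a,\mathsf b$ have independent $\mathcal N(0,1/L)$ entries. Let $v_\perp,y_\perp$ denote fixed orthogonal projections of $v,y$. For a continuous function $\phi$ on a bounded set $\mathcal S$,

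$$
\Pr\Big(\sup_{\mathcal S}\big[v_\perp^T\mathsf Wy_\perp+\phi\big]>x\Big)\le2\Pr\Big(\sup_{\mathcal S}\big[\|y_\perp\|v_\perp^T\mathsf a+\|v_\perp\|y_\perp^T\mathsf b+\phi\big]>x\Big). \tag{20}
$$

Indeed, after adding an independent term $\|v_\perp\|\|y_\perp\|G/\sqrt L$, the left process has the same variances as the right one and covariances at least as large. Apply Slepian's inequality and restrict to $G\ge0$.

### A. Boundedness and decoupling

The maximum of $H$ is attained, since $\psi\to\infty$ as any $v_k\to1/2$. It is nonnegative, since $\ell_L(0)=0$. We have $\psi,\omega\ge\|v\|^2/2$, and by the Cauchy–Schwarz inequality
$$\|X^Tv+\sqrt Me\|^2\le(2\|X\|^2+M)(1+\|v\|^2/2).$$
A maximizer therefore satisfies $0\le\|\beta\|\|v\|-\|v\|^2/2+\|X\|^2$. Hence

$$
\|v\|\le2\|\beta\|+2\|X\|,\qquad \|y\|\le\|X\|\|v\|+\sqrt M. \tag{21}
$$

With probability tending to one, the maximizers thus lie in the set $\mathcal B$ of feasible pairs with $\|v\|,\|y\|\le C_1$. Here $C_1$ is a constant, which we take larger than $\sqrt q+\sqrt\rho$.

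We next remove the dependence between $\beta$ and $X$. Let $\Xi_k$ be the $2\times L$ matrix with rows $X_k$ and $\tilde X_k$, and let $\Sigma_k=\Xi_k\Xi_k^T$. The matrix $\Sigma_k^{-1/2}\Xi_k$ is independent of $\Sigma_k$, while $(\beta_k,\beta_k')$ is a function of $\Sigma_k$.

Replace $\Xi_k$ by $\bar\Sigma_k^{1/2}\Sigma_k^{-1/2}\Xi_k$, where the $\bar\Sigma_k$ are independent copies of the $\Sigma_k$. The new pair $(X,X')$ has the original law and is independent of the original $(\beta,\beta')$. All the $\Sigma_k$ and $\bar\Sigma_k$ are uniformly $I_2+o_P(1)$, so the matrices have changed by $o_P(1)$ in operator norm.

The law of $\sqrt L(\beta_k,\beta'_k)$ converges in $W_2$ to a centered normal law with variances $2$ and covariance $2u^2$. Coupling row by row, we may give these pairs exactly that law, while changing $\beta$ and $\beta'$ by $o_P(1)$ in norm.

These replacements change $H$ and $H'$ by $o_P(1)$ uniformly on $\mathcal B$, and change $g'/\sqrt N$ by $o_P(1)$ in norm. It is therefore enough to prove the lemma in the decoupled model, for all points that maximize over $\mathcal B$ up to $o_P(1)$.

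### B. An iterative realization of the matrices

Let $(\mathsf U,\mathsf U')$, $(\mathsf V^T,\mathsf V'^T)$ and $(\mathsf W,\mathsf W')$ be independent copies of $(X,X')$, independent of $(\beta,\beta')$. Fix $n\ge2$. Start from $y^1=y'^1=\sqrt\rho\,e$, and for $j\le n$ define
$$
v^j=t\,\Pi(\beta+\mathsf Uy^j),\qquad y^{j+1}=s(\sqrt Me+\mathsf Vv^j),
$$
and likewise with primes.

Let $A_0$ and $B_0$ be trivial subspaces. Choose, measurably from the past, subspaces $A_j\supset A_{j-1}$ and $B_j\supset B_{j-1}$ of dimension $2j$, with $y^j,y'^j\in A_j$ and $v^j,v'^j\in B_j$. Put $A=A_n$ and $B=B_n$.

Step $j$ reveals $\mathsf U,\mathsf U'$ on $A_j\ominus A_{j-1}$, and then $\mathsf V,\mathsf V'$ on $B_j\ominus B_{j-1}$. Given the past, each revealed restriction is a fresh Gaussian block. Define
$$
X=\sum_{j\le n}\Big[P_{B_{j-1}^\perp}\mathsf U(P_{A_j}-P_{A_{j-1}})+(P_{B_j}-P_{B_{j-1}})\mathsf V^TP_{A_j^\perp}\Big]+P_{B^\perp}\mathsf WP_{A^\perp},
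$$
and define $X'$ from the primed matrices with the same projections.

The summands fill mutually orthogonal subspaces that together exhaust $\mathbb R^{N\times L}$. Each subspace is determined before its Gaussian block is revealed. Taking conditional characteristic functions, from the last block to the first, shows that $(X,X')$ has the required law and is independent of $(\beta,\beta')$. We may therefore use this realization.

Write $v_\perp=P_{B^\perp}v$ and $y_\perp=P_{A^\perp}y$. Dropping the factors $P_{B_{j-1}^\perp}$ and $P_{A_j^\perp}$ in the sum adds Gaussian blocks of bounded dimension and entry variance $1/L$. Thus, uniformly on bounded sets,

$$
v^TXy=v^T\mathsf UP_Ay+y^T\mathsf VP_Bv+v_\perp^T\mathsf Wy_\perp+o_P(1). \tag{22}
$$

Since $e\in A_1$, we also have $X'e=\mathsf U'e$.

Apply $\mathsf U$ and $\mathsf U'$ to an orthonormal basis of $A$ adapted to the iteration. Together with $\beta$ and $\beta'$, the resulting vectors have i.i.d. Gaussian rows. After scaling by $\sqrt L$, their empirical law converges in $W_2$. The same holds for $\mathsf V,\mathsf V'$ on $B$. We obtain the following facts, uniformly over bounded $y,y'\in A$ and $v,v'\in B$.

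- **(a)** The empirical law of the rows of $\sqrt L(\beta+\mathsf Uy,\ \beta'+\mathsf U'y')$ is within $o_P(1)$ in $W_2$ of a centered normal law. Its variances are $\|y\|^2+2$ and $\|y'\|^2+2$, and its covariance is $u\,y^Ty'+2u^2$.
- **(b)** $(\mathsf Vv)^T\mathsf V'v'=u\,v^Tv'+o_P(1)$, and both $e^T\mathsf Vv$ and $e^T\mathsf V'v'$ are $o_P(1)$.

Within a single copy the same facts hold with $u=1$.

With independent $\mathsf a,\mathsf b$ as in (20), extend the iteration maps to all $v,y$ by
$$
f(y)=\beta+\mathsf UP_Ay+\|y_\perp\|\mathsf a,\qquad \mathcal V(y)=t\,\Pi(f(y)),
$$
$$
\mathcal Y(v)=s\big(\sqrt Me+\mathsf VP_Bv+\|v_\perp\|\mathsf b\big).
$$
The map $y\mapsto(P_Ay,\|y_\perp\|)$ preserves norms and is 1-Lipschitz, as is its analogue for $v$. For a centered Gaussian pair $(a,b)$ we have $\mathbb E(\Pi(a)-\Pi(b))^2\le p\,\mathbb E(a-b)^2$. In the nonnegative case this follows from symmetry and
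$$(a_+-b_+)^2+((-a)_+-(-b)_+)^2\le(a-b)^2.$$

The same law of large numbers, with $\mathsf a$ and $\mathsf b$ included, now gives the following relations. They hold up to $o_P(1)$, uniformly on bounded sets.

$$
\begin{aligned}
\|\mathcal V(y)\|^2&=\gamma t^2(\|y\|^2+2),&\qquad \|\mathcal V(y)-\mathcal V(\tilde y)\|&\le\sqrt\gamma\,t\,\|y-\tilde y\|,\\
\|\mathcal Y(v)\|^2&=s^2(\|v\|^2+M),&\qquad \|\mathcal Y(v)-\mathcal Y(\tilde v)\|&\le s\,\|v-\tilde v\|.
\end{aligned} \tag{23}
$$

The product of the two Lipschitz constants is $\sqrt\xi<1$. Also, $\|f(y)\|_\infty=O_P(\sqrt{\log L/L})$ uniformly for bounded $y$.

### C. The iterates nearly attain $F^*$

By (23), $\|v^j\|^2\to q$ and $\|y^j\|^2\to\rho$, and
$$\|y^{n+1}-y^n\|^2\le4\rho\,\xi^{n-1}+o_P(1).$$
Since $\|v^n\|_\infty\to0$, the pair $(v^n,y^n)$ belongs to $\mathcal B$ with probability tending to one, and both $\psi(v^n)$ and $\omega(v^n)$ tend to $q$. Using (22) and $x\Pi(x)=\Pi(x)^2$,

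$$
\begin{aligned}
H(v^n,y^n)&=\frac{\|v^n\|^2}t+\frac{(y^n)^Ty^{n+1}}s-R(v^n,y^n)+o_P(1)\\
&\ge F^*-\frac{2\rho}s\,\xi^{n-1}-o_P(1).
\end{aligned} \tag{24}
$$

### D. Every near-maximizer is close to the iterates

Condition on the iteration and apply (20) to the term with $\mathsf W$ in (22). Since $P_B\mathsf a$ and $P_A\mathsf b$ are $o_P(1)$, the comparison objective is, up to $o_P(1)$,
$$\hat H(v,y)=v^Tf(y)+y^T\mathcal Y(v)/s-R(v,y).$$

For $(v,y)\in\mathcal B$ write $v=v_{\rm s}+v_{\rm b}$, where $v_{\rm b}$ keeps the entries larger than $L^{-1/4}$ in absolute value. There are $O(\sqrt L)$ such entries, so $v_{\rm b}^Tf(y)=o_P(1)$.

Put $\tilde q=\|v_{\rm s}\|^2$, $a=\|v_{\rm b}\|^2$ and $\tilde\rho=\|y\|^2$. By (3), $\psi,\omega\ge\tilde q+a/2-o(1)$. For both kinds of estimates, $v_{\rm s}^Tf(y)\le v_{\rm s}^T\mathcal V(y)/t$. Since $M\ge1$,
$$\sqrt{\tilde\rho(\tilde q+a+M)}-\sqrt{\tilde\rho(\tilde q+M)}-\frac a2-\frac{a\tilde\rho}4\le a\Big(\frac{\sqrt{\tilde\rho}}2-\frac12-\frac{\tilde\rho}4\Big)\le-\frac a4 .$$
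Combining these bounds with (23) gives, uniformly on $\mathcal B$,

$$
\hat H(v,y)\le F(\tilde q,\tilde\rho)-\frac a4-\frac{\|v_{\rm s}\|\|\mathcal V(y)\|-v_{\rm s}^T\mathcal V(y)}t-\frac{\|y\|\|\mathcal Y(v)\|-y^T\mathcal Y(v)}s+o_P(1). \tag{25}
$$

The three subtracted terms are nonnegative. If $\hat H$ is close to $F^*$, they are all small, and $(\tilde q,\tilde\rho)$ is close to $(q,\rho)$ by Lemma 2. By (23), the vectors in each of the two fractions then have nearly equal norms, and hence are close to each other.

Consequently, for every $\zeta>0$ there is $\varepsilon>0$, independent of $n$, with the following property. With probability tending to one, every point of $\mathcal B$ with $\hat H\ge F^*-\varepsilon$ satisfies
$$\|v-\mathcal V(y)\|\le\zeta,\qquad \|y-\mathcal Y(v)\|\le\zeta .$$
For such a point, (23) gives, up to $o_P(1)$,
$$\|v-v^j\|\le\zeta+\sqrt\gamma\,t\|y-y^j\|,\qquad \|y-y^{j+1}\|\le\zeta+s\|v-v^j\|.$$
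Iterating, we get
$$\|v-v^n\|+\|y-y^n\|<C_2(\zeta+\xi^{n/2}),$$
where $C_2$ does not depend on $n$ or $\zeta$.

Let $\mathcal S$ be the set of points of $\mathcal B$ that violate this last inequality. It is determined by the iteration. By (20), $\sup_{\mathcal S}H\le F^*-\varepsilon/2$ with probability tending to one. Choose $n$ so large that $\xi^{n/2}\le\zeta$ and $2\rho\xi^{n-1}/s\le\varepsilon/4$. By (24), every near-maximizer of $H$ is then within $2C_2\zeta$ of $(v^n,y^n)$, with probability tending to one. The same argument applies to $H'$.

Finally, by (a) and (b), the overlaps $(v^j)^Tv'^j$ and $(y^j)^Ty'^j$ follow the fixed-point iteration for (14), up to $o_P(1)$. At step $n$ they are within $O(\xi^{n-1})+o_P(1)$ of $q_u$ and $\rho_u$. Fact (b) also gives $e^Ty^n\to s\sqrt M$. Fact (a), with $y=y^n$ and $y'=\sqrt Me$, gives the stated empirical law for $(\sqrt Nv^n_k,g'_k)$. Since $\zeta$ is arbitrary, the lemma follows. ∎

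## Appendix E. Proofs of Theorem 2 and Corollary 1

### A. Joint normality

We work under $\mathcal H_0$ and put $Z'=\sqrt LX'$, with $X'$ as in Lemma 3. We use the Gaussian covariance identity (see [7], [8]). For locally Lipschitz $f_1,f_2$ that are square integrable together with their gradients,

$$
\mathrm{Cov}\big(f_1(Z),f_2(Z)\big)=\int_0^1\mathbb E\,\langle\nabla f_1(Z),\nabla f_2(Z')\rangle\,du. \tag{26}
$$

By (21), $T_G$ is locally Lipschitz. Put $\mathcal D_X(v,y)=vy^T+2\,\mathrm{diag}(v)X$. The envelope theorem and (2) give, almost everywhere,
$$
\nabla_Z\frac{T_G}{\sqrt L}=\mathcal D_X(v,y),\qquad \nabla_ZS=\kappa^{-1/2}\,\mathcal D_X\big(\dot\eta_N(g),\sqrt Me\big),
$$
where $(v,y)$ maximizes $H$. By (21) and the bound on $\dot\eta_N$ in Appendix A, the Frobenius norms of these gradients have bounded fourth moments for large $N$.

Suppose that $x,x',y,y'$ have norms $O_P(1)$ and that $\|x\|_\infty=o_P(1)$. Then

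$$
\langle\mathcal D_X(x,y),\mathcal D_{X'}(x',y')\rangle=x^Tx'\,(y^Ty'+4u)+o_P(1). \tag{27}
$$

Indeed, $\max_k|X_kX_k'^T-u|=o_P(1)$, and the two mixed terms are together at most
$$2\|x\|_\infty\|x'\|\big(\|X'y\|+\|Xy'\|\big).$$

The condition on $\|x\|_\infty$ holds for $\dot\eta_N(g)$. It also holds for $v$, because $W_2$ convergence implies uniform integrability of the squared entries. By Lemma 3 and (27), the inner products in (26) converge in probability to
$$
q_u(\rho_u+4u)\qquad\text{for the pair }(T_G/\sqrt L,\ T_G/\sqrt L),
$$
$$
\sqrt{\frac q{p\kappa}}\,(Ms+4u)\,\mathbb E_{[r_u]}\big[\Pi(G)\dot\eta(G')\big]\qquad\text{for the pair }(T_G/\sqrt L,\ S).
$$
In the second limit, truncation is justified because the empirical fourth moment of $\sqrt N\dot\eta_N(g'_k)$ is $O_P(1)$. The reversed pair has the same limit by exchangeability. For the pair $(S,S)$, the inner product converges to a constant by (27) and the law of large numbers. By the moment bounds, all these limits also hold in $L^1$.

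Let $f$ be a centered linear combination of $T_G/\sqrt L$ and $S$, with characteristic function $\phi_N$. Applying (26) to $f$ and $\exp(ixf)$ gives
$$
\dot\phi_N(x)=-x\int_0^1\mathbb E\big[\exp(ixf(Z))\,\langle\nabla f(Z),\nabla f(Z')\rangle\big]du=-x\,\sigma_f^2\,\phi_N(x)+o(1),
$$
locally uniformly in $x$. Here $\sigma_f^2=\lim\mathrm{Var}\,f$ is the integral of the limiting inner products. Hence $\phi_N(x)\to\exp(-\sigma_f^2x^2/2)$, and the centered pair $(T_G/\sqrt L,S)$ is asymptotically Gaussian.

### B. Variance and covariance

Differentiating (14) gives
$$(\rho+2)\dot w_u=\rho_u+4u+s^2u\,\frac{d}{du}(uq_u).$$
Therefore
$$
\sigma^2=\int_0^1q_u(\rho_u+4u)\,du=\frac{q(\rho+2)}p\int_0^1K(w)\,dw-\frac{s^2q^2}2 .
$$
The scalar version of (26) gives $\int_0^1K=\mathrm{Var}(\Pi(G)^2/2)=p/(2\nu)$. This yields the stated $\sigma^2$, which is positive.

For the covariance, substitute $w=r_u$. It increases from $0$ to $r$, and $(Ms+4u)\,du=\sqrt{\kappa(\rho+2)}\,dw$. By Gaussian interpolation and (16), the limiting covariance is
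$$
\begin{aligned}
\sqrt{\frac{q(\rho+2)}p}\int_0^r\mathbb E_{[w]}\big[\Pi(G)\dot\eta(G')\big]dw
&=\frac12\sqrt{\frac{q(\rho+2)}p}\ \mathrm{Cov}_{[r]}\big(\Pi(G)^2,\eta(G')\big)\\
&=\sqrt{\frac{q(\rho+2)}{2\nu}}\ \lim D(r\theta).
\end{aligned}
$$
Dividing by $\sigma$ and applying Lemma 1 proves (15). ∎

### C. Comparison of the efficiencies

By (12) and the Cauchy–Schwarz inequality,

$$
r^2=(1-\xi)\frac{(2+Ms)^2}{\kappa(2+Ms^2)}\le1-\xi. \tag{28}
$$

For signed estimates, $D(r\theta)=r^2D(\theta)$. For nonnegative ones, convexity of $x\mapsto\mathbb E(G+x)_+^2$ gives $D(r\theta)\le rD(\theta)$. This proves the relation between $d_G$ and $\mathcal E_G$.

*Item 1.* By (28), $\mathcal E_G<1$ in both cases. For signed estimates, put $b=1/s-1$ and
$$b_0=\frac\gamma{(\kappa+2\gamma/3)^2}\le\min\Big(\frac\gamma9,\frac18\Big),$$
where we used $\kappa\ge3$. Equation (8) gives $\mathcal E_L(1)^{-2}-1\le b_0$. Equations (28) and (19) give
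$$\mathcal E_G^{-2}-1\ge\frac\xi{1-\xi}>\max(b,\xi).$$
If $b\ge b_0$, the claim follows. If $b<b_0$, then $5b+2b^2<2\gamma/3$. In that case (13) gives $\xi=\gamma/(\kappa+5b+2b^2)^2>b_0$, and the claim follows again.

*Item 2.* As $\gamma\to\infty$, (13) forces $s\to0$. Then (19) gives $1-\xi\sim s$, (13) gives $s\sim\sqrt2\,\gamma^{-1/4}$, and (28) gives $r^2\sim2s/\kappa$. Substituting into $\mathcal E_G$ yields both constants.

*Item 3.* Pass to a subsequence along which $s\to s_0$. If $s_0>0$, then (19), (13) and (28) give $\xi\to1-s_0=\Gamma<1$ and $r^2\to1-\Gamma$. If $s_0=0$, then (19) gives $\xi\to1$ and (13) gives $\Gamma\ge1$. In that case $\mathcal E_G^2\le5(1-\xi)\to0$ by (28). ∎
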